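# Distributed Detection over Adaptive Networks: When Does the Network Decide Which Agent Is Best?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diffusion detection with a small constant step-size, all agents share one error exponent, and their error probabilities differ by bounded factors. Matta, Braca, Marano and Sayed computed these factors and observed that better-connected agents err less. We ask whether this ranking belongs to the network or changes with the detection problem. We consider i.i.d. non-lattice local statistics with a finite moment generating function, and let the step-size vanish on each fixed network.

We attach to each agent a function of one variable, computed from the combination matrix. One agent is no worse than another in every problem if and only if its function is pointwise no larger. We then determine how often this happens. On large Erdős–Rényi graphs with a fixed link probability, the probability that the higher-degree of two given agents wins in every problem tends to $1$ under the Metropolis rule, and to $7/8$ under uniform averaging.

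Spatial networks behave in the opposite way. Take a large grid of dimension at most three, with stationary ergodic short-range extra links and either rule. Perturb the self-weights by arbitrarily small independent amounts having a smooth density. Then, with probability tending to one, any fixed number of randomly chosen agents can be placed in *every* order by choosing the problem. In dimension three, any one bounded statistic suffices: all orders appear as the threshold moves near its mean.

## I. Introduction and Motivation

The agents of an adaptive network test a hypothesis by repeatedly averaging their own data with the states of their neighbors. A constant step-size $\mu$ lets them follow changes in the hypothesis. As $\mu\to0$, their steady-state error probabilities vanish at a common exponential rate [2].

The exact asymptotics of Matta, Braca, Marano and Sayed [1] separate the agents. On a logarithmic scale, the error curves are asymptotically parallel and generally distinct. In the ten-agent example of [1], the displayed curves follow the number of neighbors. The authors interpret ordering by connectivity as a universal feature of adaptive detection.

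Their formula, however, involves both the combination matrix and the law of the data. Suppose that agent $1$ errs half as often as agent $2$ in Gaussian noise. Can it err a thousand times more often in another noise, with the same links and weights? Can moving the threshold have that effect? The answer determines whether one can select the most reliable agent before knowing what the network will be asked to detect.

### A. Related Work

For networks of Gaussian evidence accumulators, Poulakakis et al. [3] showed that node accuracy is ordered by information centrality. For non-adaptive social learning, Huang and Wang [4] bounded the ratio between an agent's error probability and the centralized one, and Scala et al. [5] evaluated it for Gaussian data. Carpentiero et al. [6] found this ratio for the optimal decentralized rule. With identical sensors, their formula ranks the agents by closeness centrality, whatever the model. Li, Lei and Wu [7] showed that individual constant-step iterates can remain non-Gaussian on large networks. These works do not determine which rankings a given diffusion network can produce.

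Our criterion uses the classical description of convex order by hinge functions [8]. Rankings shared by many centrality indices were studied by Schoch and Brandes [9], and rankings produced by a convex family of voting scores by Saari [10]. The spatial result uses a fluctuation count in the spirit of Imry and Ma [11], Chatterjee's coupling method [12], and Rényi's notion of mixing [13].

### B. Summary of Main Results

Let $b_{k,\ell}(i)$ be the entries of the $i$-th power of the combination matrix, and let $p_\ell$ be their limits. Define the *weight profile* of agent $k$ by

$$\boxed{W_k(s)=\sum_{i=1}^\infty\sum_{\ell=1}^S\big[(b_{k,\ell}(i)-s)^+-(p_\ell-s)^+\big],\qquad 0\le s\le1.}\tag{1}$$

For the problems specified in Sec. II, Theorems 1 and 2 show that the attainable strict rankings are exactly those given by positive combinations of the values $W_k(s)$. Hence the network alone settles the comparison of two agents exactly when their profiles do not cross.

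The main results concern large networks.

- **Dense networks (Theorem 3).** With a fixed link probability, degree settles the comparison of a typical pair under the Metropolis rule. Under uniform averaging it does so with limiting probability $7/8$.
- **Spatial networks (Theorem 4).** On grids of dimension at most three, with short-range extra links and randomly perturbed self-weights, a typical pair has no model-independent order. In fact, for every fixed $m$, a typical set of $m$ agents takes all $m!$ orders, with arbitrarily large error ratios.

Sec. IV shows that an unperturbed line has a complete model-independent ranking. By Theorem 4, arbitrarily weak disorder destroys this ranking on a long line.

**Notation.** We write $u^+=\max(u,0)$. Weight vectors are rows, $e_k$ is the $k$-th unit row, and $b_k(i)=[b_{k,\ell}(i)]_\ell$. Boldface denotes random data and states.

## II. Problem Formulation

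### A. Diffusion Strategy

There are $S$ agents. The local statistics $\boldsymbol x_k(n)$ are i.i.d. over agents and time, distributed as $\boldsymbol x$. The adapt-then-combine recursion is

$$\boldsymbol y_k(n)=\sum_{\ell=1}^S a_{k,\ell}\big[(1-\mu)\boldsymbol y_\ell(n-1)+\mu\,\boldsymbol x_\ell(n)\big].$$

The matrix $A=[a_{k,\ell}]$ is right-stochastic and primitive. Thus $b_k(i)=e_kA^i$ converges geometrically to a positive probability vector $p$.

On a connected undirected graph, let $\mathcal N_k$ be the neighborhood of $k$, including $k$, and let $n_k=|\mathcal N_k|$. We use the two rules considered in [1]. For $\ell\in\mathcal N_k\setminus\{k\}$,

$$a_{k,\ell}=\frac1{\max(n_k,n_\ell)}\quad\text{(Metropolis)},\qquad a_{k,\ell}=\frac1{n_k}\quad\text{(uniform averaging)}.$$

The remaining weight is $a_{k,k}$, which is at least $1/n_k$.

### B. Steady-State Distribution

The state of agent $k$ converges in distribution to [1], [2]

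$$\boldsymbol y^\star_{k,\mu}=\sum_{i\ge1}\sum_{\ell}\mu(1-\mu)^{i-1}b_{k,\ell}(i)\,\boldsymbol x_\ell(i).$$

The coefficients in this sum add up to one.

### C. The Inference Problem

An agent chooses $\mathcal H_1$ when its state exceeds $\gamma$. We study the Type-I error $\alpha_{k,\mu}=\mathbb P[\boldsymbol y^\star_{k,\mu}>\gamma]$, with all data distributed under $\mathcal H_0$. Type-II errors are treated by changing signs.

A *problem* is a law for $\boldsymbol x$ and a threshold such that:

- $\boldsymbol x$ is non-lattice;
- $\psi(t)=\ln\mathbb E e^{t\boldsymbol x}$ is finite for all real $t$;
- $\mathbb E\boldsymbol x<\gamma<\operatorname{ess\,sup}\boldsymbol x$.

Let $\phi(t)=\sum_\ell\int_0^{p_\ell t}\psi(\tau)\tau^{-1}d\tau$. For $t>0$, the ratio $\psi(t)/t$ increases strictly from $\mathbb E\boldsymbol x$ to $\operatorname{ess\,sup}\boldsymbol x$. Therefore

$$\gamma=\phi'(\theta)=\frac1\theta\sum_\ell\psi(p_\ell\theta)\tag{2}$$

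is a bijection between $\theta>0$ and the admissible thresholds. Theorems 1 and 3 of [1] state that, for every problem, as $\mu\to0$,

$$\alpha_{k,\mu}\sim\sqrt{\frac{\mu}{2\pi\theta^2\phi''(\theta)}}\,\exp\Big\{-\frac{\gamma\theta}\mu+\sum_{i\ge1}\sum_\ell\psi\big((1-\mu)^{i-1}b_{k,\ell}(i)\theta\big)\Big\}.\tag{3}$$

Every problem is equivalent to a log-likelihood-ratio test with threshold zero. To see this, choose $\lambda>0$ with $\psi(\lambda)=\lambda\gamma$, and define $\mathcal H_1$ by the likelihood ratio $e^{\lambda(x-\gamma)}$. The statistic $\lambda(\boldsymbol x-\gamma)$, compared with zero, gives the same error events.

## III. Main Theorems

We use the following quantities.

- *Excess mass.* Put $h_s(b)=\sum_\ell(b_\ell-s)^+$. This function is convex in $b$, and $|h_s(b)-h_s(b')|\le\|b-b'\|_1$. Hence (1) converges uniformly, and $W_k$ is continuous, with $W_k(0)=W_k(1)=0$.
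- *Error ratio.* Put $R_{k,j}=\lim_{\mu\to0}\alpha_{k,\mu}/\alpha_{j,\mu}$.
- *Dominance.* Agent $k$ *dominates* $j$ if $R_{k,j}\le1$ in every problem. It dominates *strictly* if $R_{k,j}<1$ in every problem.
- *Realized orders.* A problem *realizes* the list $k_1,\dots,k_m$ *with margin* $M\ge1$ if $R_{k_{v+1},k_v}>M$ for all $v<m$.

**Theorem 1 (Limiting error ratios).** *For every problem, $R_{k,j}$ exists and*

$$\boxed{\ln R_{k,j}=\theta^2\int_0^1\psi''(\theta s)\,[W_k(s)-W_j(s)]\,ds.}\tag{4}$$

*Proof:* The function $\psi$ is Lipschitz on $[0,\theta]$, and $\sum_i\|b_k(i)-b_j(i)\|_1<\infty$. By (3) and dominated convergence,

$$\ln R_{k,j}=\sum_{i\ge1}\sum_\ell\big[\psi(\theta b_{k,\ell}(i))-\psi(\theta b_{j,\ell}(i))\big].\tag{5}$$

For $0\le u\le1$, Taylor's formula gives

$$\psi(\theta u)=\theta\psi'(0)u+\theta^2\int_0^1\psi''(\theta s)(u-s)^+ds.$$

The linear terms cancel in (5), because each row sums to one. ∎

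**Theorem 2 (Attainable rankings).** *Fix $A$.*

*i) Some problem realizes $k_1,\dots,k_m$ with margin $1$ if and only if there are finitely many $w_u>0$ and $s_u\in(0,1)$ such that $\sum_uw_uW_k(s_u)$ increases strictly along the list. In that case every margin is attainable.*

*ii) Agent $k$ dominates $j$ if and only if $W_k\le W_j$ on $[0,1]$. The dominance is strict unless the profiles coincide.*

*Proof:* Necessity in i) follows by approximating (4) with Riemann sums, since $\psi''>0$.

For sufficiency, take $\boldsymbol x=\boldsymbol z+n\sum_uw_u\boldsymbol\beta_u$, with independent terms. Here $\boldsymbol z$ is standard normal, and $\boldsymbol\beta_u$ is Bernoulli with odds $e^{-nw_us_u}$. Choose $\gamma=\phi'(1)$, so that $\theta=1$. With $\sigma(t)=1/(1+e^{-t})$,

$$\frac{\psi''(s)}n=\frac1n+\sum_uw_u\cdot nw_u\,\sigma'\big(nw_u(s-s_u)\big).$$

As $n\to\infty$, these densities converge weakly on $[0,1]$ to $\sum_uw_u\delta_{s_u}$. By (4), all consecutive ratios along the list tend to infinity.

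Claim ii) follows from (4) and from i) with $m=2$. ∎

**Remark I.** Several familiar centralities can be read from the profile.

1. Suppose that $A$ is positive exactly on the links and the diagonal. Then $b_{k,\ell}(i)=0$ exactly when $i<\operatorname{dist}(k,\ell)$, and the positive entries are bounded away from zero. For all small $s$,
$$W_k(s)=s\sum_{\ell\ne k}\big(\operatorname{dist}(k,\ell)-1\big).\tag{6}$$
Dominance must therefore respect *closeness centrality*.
2. If $A$ is doubly stochastic, $W_k(1/S)=\frac12\sum_i\|b_k(i)-p\|_1$ measures the *mixing time* from $k$.
3. If $A$ is doubly stochastic, the largest entry of $b_k(i)$ is nonincreasing in $i$. For $s\ge1/S$, we have $W_k(s)>0$ exactly when $s<\max_\ell a_{k,\ell}$. This is a *local* quantity.
4. For Gaussian statistics, $\psi''$ is constant, so only the area under $W_k$ matters. For symmetric $A$, twice this area is $[(I-A^2)^\dagger]_{k,k}-1+1/S$, where $\dagger$ denotes the pseudoinverse. This gives the *information centrality* ranking for $A^2$; compare [3]. ∎

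We next ask how often two profiles avoid crossing.

**Theorem 3 (Dense networks).** *Fix $q\in(0,1)$, and link each pair of agents independently with probability $q$. Let $\mathcal D_S$ be the event that the graph is connected, $n_1\ne n_2$, and the higher-degree one of agents $1$ and $2$ strictly dominates the other. Then*

$$\boxed{\lim_{S\to\infty}\mathbb P[\mathcal D_S]=\begin{cases}1,&\text{Metropolis rule},\\ 7/8,&\text{uniform averaging}.\end{cases}}$$

*The probability that the lower-degree agent dominates tends to zero.*

*Proof:* See Appendix A. ∎

**Remark II.** Under uniform averaging, a typical agent of above-average degree gives its largest weight to its own previous observation. That weight, $b_{k,k}(2)$, is governed by the degrees of its neighbors. Both agents have above-average degree with limiting probability $1/4$. In half of those cases, the largest weights contradict the degree order. ∎

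We now define a *perturbed spatial network* in dimension $d$.

- Let $\mathcal G$ be a random graph on $\mathbb Z^d$, stationary and ergodic under translations. It contains all nearest-neighbor links, and its link lengths are bounded by a constant.
- Let $r_x$, $x\in\mathbb Z^d$, be i.i.d. and independent of $\mathcal G$. Their density $f$ is supported in $[r_*,1]$ for some $r_*>0$, and $\sqrt f$ is Lipschitz on $\mathbb R$.
- Let $A^0$ be the Metropolis or uniform-averaging matrix of the subgraph induced on $\{1,\dots,L\}^d$. The combination matrix is

$$A=I-\operatorname{diag}(r_x)\,(I-A^0).\tag{7}$$

Each agent thus scales its weights on the others by its own factor $r_x$. The number $r_*$ may be arbitrarily close to one. The graph may have independent extra links, or a randomly shifted periodic pattern with hubs of very high degree.

**Theorem 4 (Spatial networks).** *Fix a perturbed spatial network model with $d\le3$, an integer $m\ge2$, and $M\ge1$. Draw $m$ agents independently and uniformly. Each of the following holds with probability tending to one as $L\to\infty$.*

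*i) Every one of the $m!$ orders of these agents is realized with margin $M$ by some problem.*

*ii) Suppose $d=3$, and fix any bounded non-lattice statistic $\boldsymbol x$ and any $\bar\gamma>\mathbb E\boldsymbol x$. Every one of the $m!$ orders is realized with margin $M$ by this statistic and some threshold in $(\mathbb E\boldsymbol x,\bar\gamma)$.*

*Proof:* See Appendix B. ∎

**Remark III.** Claim ii) applies to the Laplace log-likelihood ratio used in [1], which is bounded and non-lattice. For Gaussian statistics, in contrast, (4) shows that the ranking never depends on the threshold. ∎

**Remark IV.** The following count explains the role of the dimension. A given level $s$ probes the network up to some time $T$, and hence involves about $T^{d/2}$ agents. Their mean speed has relative fluctuations of order $T^{-d/4}$. This shifts the profile by about $T^{1-d/4}$, which grows for $d<4$ and eventually outweighs any local advantage. ∎

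**Remark V.** The limit $\mu\to0$ is taken first throughout, and we do not estimate how small $\mu$ must be. The problems in Theorem 4 depend on the network, the agents and the desired order. The thresholds constructed in ii) approach $\mathbb E\boldsymbol x$ as $L$ grows. We do not settle $d\ge4$, or whether random links alone can replace the perturbation (7). ∎

## IV. Illustrative Examples

### A. A Seven-Agent Tree

Take the path $1,2,3,4,5$, attach two leaves to agent $5$, and use the Metropolis rule. Agent $5$ has the highest degree.

The largest entries of rows $4$ and $5$ are $5/12$ and $1/4$. Hence $W_4(1/3)>0=W_5(1/3)$. For small $s$, however, (6) gives $W_4(s)=5s$ and $W_5(s)=6s$. By Theorem 2, either agent can outperform the other by an arbitrarily large factor.

### B. The Line

On a line with $S\ge3$ and Metropolis weights, *agent $k+1$ strictly dominates agent $k$ whenever $k<S/2$.* Every problem therefore ranks the agents by their distance from the center.

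The proof is a two-point rearrangement. Let $g_i$ be the law after $i$ steps of the walk from $0$ on the cycle $\mathbb Z_{2S}$, with steps uniform on $\{-1,0,1\}$. It is even. It is also nonincreasing in the distance from $0$, by induction from

$$g_{i+1}(v)-g_{i+1}(v+1)=\tfrac13[g_i(v-1)-g_i(v+2)].$$

Folding the cycle onto the line gives $b_{k,\ell}(i)=g_i(\ell-k)+g_i(\ell+k-1)$. With $\delta=2k-1$,

$$2h_s(b_k(i))=\sum_{v\in\mathbb Z_{2S}}\big(g_i(v)+g_i(v-\delta)-s\big)^+.$$

Pair each $v$ in the arc $(2k-S,2k)$ with $v^*=4k-v$. This arc contains $0$ and $\delta$, so $g_i(v)\ge g_i(v^*)$ and $g_i(v-\delta)\ge g_i(v^*-\delta)$.

Replacing $k$ by $k+1$ in the sum exchanges the last two values, and leaves the terms with $v=v^*$ unchanged. By convexity, the sum cannot increase. Thus $W_{k+1}\le W_k$, and (6) shows that the profiles differ.

This example shows that the perturbation cannot simply be dropped from Theorem 4.

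## Appendix A

*Proof of Theorem 3.* All estimates below hold with probability tending to one, with constants depending on $q$.

Let $G=[g_{k,\ell}]$ be the adjacency matrix with ones on the diagonal, and let $J$ be the all-ones matrix. Set

$$N=qS,\qquad \eta=\sqrt{\ln S/S},\qquad X=G-qJ,\qquad \Delta=A-J/S.$$

By Chernoff bounds, all degrees are $N(1+O(\eta))$, and all pairs have $q^2S(1+O(\eta))$ common neighbors. In particular, the graph is connected. Also $\|X\|_2=O(\sqrt S)$ [14]. By the central limit theorem, $|n_1-n_2|$, $|n_1-N|$ and $|n_2-N|$ all exceed $S^{1/4}$.

Under both rules,

$$a_{k,\ell}=g_{k,\ell}\frac{1+O(\eta)}N\quad(\ell\ne k),\qquad \frac1S\le a_{k,k}=O(\eta).$$

The absolute row and column sums of $A-G/N$ are $O(\eta)$, so $\|\Delta\|_2=O(\eta)$.

The off-diagonal entries of $A^2$ are $(1+o(1))/S$. Its diagonal entries lie between $1/S$ and $O(\eta^2)$. It follows that all entries of $A^i$ for $i\ge3$, and of $p$, are uniformly $(1+o(1))/S$.

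We describe the case $n_1>n_2$; the other is symmetric. Write

$$W_2(s)-W_1(s)=\sum_{i\ge1}D_i(s),\qquad D_i(s)=h_s(b_2(i))-h_s(b_1(i)).$$

### A. The Steps after the First

We claim that, if $a_{1,1}\le a_{2,2}$, then

$$W_2(s)-W_1(s)\ge D_1(s)-O(S^{-0.9})\quad\text{uniformly in }s.\tag{8}$$

Let $a_k$ and $X_k$ denote rows. Since $b_2(i)-b_1(i)=(a_2-a_1)\Delta^{i-1}$ and $\|a_k\|_2=O(\eta)$, the terms with $i\ge3$ total $O(\sqrt S\,\eta^3)$.

For $i=2$, let $u$ be the uniform probability row. We can write

$$a_k=a_{k,k}e_k+u+X_k/N+w,\qquad \|w\|_2=O(\eta/\sqrt S).$$

Substitute this in $b_k(2)=u+a_k\Delta$, and use $e_k\Delta=a_k-u$. Up to an $\ell^1$ error $O(\eta^2)$,

$$b_k(2)=uA+X_k(a_{k,k}I+\Delta)/N.\tag{9}$$

Construct $\hat A$ and $\hat\Delta$ by independently redrawing all potential links at agents $1$ and $2$. They are independent of $X_1,X_2$. Outside the first two rows and columns, off-diagonal entries change by $O(S^{-2})$ and diagonal entries by $O(S^{-1})$. The absolute entries of $A-\hat A$ therefore sum to $O(1)$.

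Replacing $A,\Delta$ by $\hat A,\hat\Delta$ in (9), while keeping $a_{k,k}$, costs $O(1/S)$. So does replacing the entry $X_{k,k}$ by an independent centered Bernoulli variable.

For a row $\xi$ of i.i.d. centered Bernoulli$(q)$ variables, define

$$\Gamma(s,a;\xi)=h_s\big(u\hat A+\xi(aI+\hat\Delta)/N\big),\qquad 0\le a\le C\eta.$$

This is convex in $\xi$, with Euclidean Lipschitz constant $\Lambda=O(\eta/\sqrt S)$. Conditional on $\hat A$, Talagrand's inequality [15] bounds the probability of a deviation $t\Lambda$ from the mean by $Ce^{-ct^2}$.

Take $t=\ln S$ and a grid of mesh $S^{-2}$ in $(s,a)$. Since $\Gamma$ is $O(S)$-Lipschitz in these parameters, a union bound gives

$$h_s(b_k(2))=\mathbb E_\xi\Gamma(s,a_{k,k};\xi)+O(S^{-0.9}),\qquad k=1,2,$$

uniformly in $s$.

The $\ell$-th coordinate inside $\Gamma$ is $\xi_\ell(a+\hat\Delta_{\ell,\ell})/N$ plus a term that involves neither $\xi_\ell$ nor $a$. Since $\hat\Delta_{\ell,\ell}\ge0$, Jensen's inequality shows that $\mathbb E_\xi\Gamma$ is nondecreasing in $a$. This proves (8).

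Let $n_{\max}$ be the largest degree. For $s\le1/n_{\max}$, both rules give $D_1(s)=s(n_1-n_2)$. For $s\le1/(2S)$, all other $D_i$ vanish, so agent $2$ cannot dominate. Between these two levels, $D_1\ge S^{-3/4}/2$. By (8),

$$a_{1,1}\le a_{2,2}\quad\Longrightarrow\quad W_1<W_2\ \text{ on }(0,1/n_{\max}].\tag{10}$$

It remains to examine $s>1/n_{\max}$.

### B. The Metropolis Rule

Define

$$V_k(s)=\frac1{n_k}\sum_{\ell\in\mathcal N_k}\Big(1-\frac{n_k}{\max(1/s,n_\ell)}\Big)^+.$$

From $h_s(a_k)=1-\sum_\ell\min(s,a_{k,\ell})$ we obtain

$$h_s(a_k)=V_k(s)+\min(s,1/n_k)-\min(s,a_{k,k}),\qquad a_{k,k}=V_k(1)+1/n_k.\tag{11}$$

Put $\varepsilon=\sqrt{(1-q)/N}$, and write $n_\ell=N(1+\varepsilon\zeta_\ell)$ and $1/s=N(1+\varepsilon z)$.

Conditional on row $k$ of $G$, any two $\zeta_\ell$ with $\ell\ne k$ are asymptotically independent standard normals, with bounded second moments. By Chebyshev's inequality, their empirical law over $\mathcal N_k$ converges in probability to the standard normal law, in Wasserstein-1 distance. Thus, with $Z$ standard normal,

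$$V_k(s)=\varepsilon\big[\mathbb E_Z(\max(z,Z)-\zeta_k)^++o_{\mathbb P}(1)\big],$$

uniformly for $s\ge1/n_{\max}$. In particular,

$$V_2(s)-V_1(s)\ge\varepsilon\big[(\zeta_1-\zeta_2)\,\mathbb P_Z(Z>\zeta_1)-o_{\mathbb P}(1)\big].$$

The pair $(\zeta_1,\zeta_2)$ converges in law to two independent normals. Hence $V_2(s)-V_1(s)\ge S^{-3/4}$ throughout this range, and likewise $V_1(1)\ge S^{-3/4}$.

By (11), $a_{2,2}>a_{1,1}\ge S^{-3/4}$, and $D_1(s)\ge S^{-3/4}$ on $[1/n_{\max},a_{1,1}]$. Equations (8) and (10) give $W_1<W_2$ on $(0,a_{1,1}]$. For larger $s$, Remark I gives $W_1(s)=0\le W_2(s)$. Agent $1$ strictly dominates.

### C. Uniform Averaging

Here $a_{1,1}<a_{2,2}$, so (8) and (10) apply. For $s>1/n_{\max}$, the entry estimates above give exactly

$$W_k(s)=(1-sn_k)^++(\beta_k-s)^+,\qquad \beta_k=b_{k,k}(2)=\frac1{n_k}\sum_{\ell\in\mathcal N_k}\frac1{n_\ell}.\tag{12}$$

For $\ell\ge3$, let $n'_\ell=n_\ell-g_{1,\ell}-g_{2,\ell}$. Let $\bar c$ be the mean of the numbers $1/n'_\ell$, and put $c_\ell=1/n'_\ell-\bar c$.

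The $n'_\ell$ have empirical mean $N+O_{\mathbb P}(1)$ and empirical variance $(1+o_{\mathbb P}(1))Sq(1-q)$. Expanding the reciprocals gives

$$\bar c=\frac1N+O\Big(\frac{\ln S}{S^2}\Big),\qquad \max_\ell|c_\ell|=O(\eta/S),\qquad \sum_\ell c_\ell^2\asymp S^{-2},$$

and

$$\beta_k=\bar c-\frac{1+q}{N^2}+\frac1{n_k}\sum_{\ell\ge3}X_{k,\ell}c_\ell+O(\eta/S^2).\tag{13}$$

In particular, $\beta_k=1/N+O(S^{-2}\ln S)$.

Suppose first that $n_2<N$. For $1/n_{\max}<s\le\beta_1$,

$$D_1(s)=\min\{s(n_1-n_2),(1-sn_2)^+\}\ge cS^{-3/4},$$

so (8) gives $W_1(s)<W_2(s)$. For $s>\beta_1$, (12) gives $W_1(s)\le W_2(s)$. Agent $1$ strictly dominates.

Suppose next that $n_2>N$. Then $1/n_1<1/n_2<\min(\beta_1,\beta_2)$. By (10) and (12), agent $1$ dominates exactly when $\beta_1\le\beta_2$, and it then does so strictly.

We now drop the assumption $n_1>n_2$. Up to events of vanishing probability, $\mathcal D_S$ fails exactly when

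$$\min(n_1,n_2)>N\quad\text{and}\quad(n_1-n_2)(\beta_1-\beta_2)>0.$$

Condition on the graph among agents $3,\dots,S$. Since $\sum c_\ell=0$, Lindeberg's theorem shows that the four sums $\sum_\ell X_{k,\ell}$ and $\sum_\ell X_{k,\ell}c_\ell$, for $k=1,2$, converge after normalization to independent standard normals. By (13), the failure probability tends to $\frac14\cdot\frac12=\frac18$. ∎

## Appendix B

*Proof of Theorem 4.* We first work on the infinite graph, with $A$ defined by (7). We construct scores indexed by a time scale $T$, and show that their fluctuations diverge. We then show that the quantile of an agent's score becomes independent of every fixed event. Finally, we return to the finite network.

### A. Random-Walk Estimates

The estimates here are uniform over the allowed graphs and over all factors $r_x\in[r_*/2,1]$. They apply also to the box of side $L$; for the infinite graph, put $L=\infty$.

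The matrix $A$ is reversible with weights $\pi_x=1/r_x$ under the Metropolis rule, and $\pi_x=n_x/r_x$ under uniform averaging. These weights, the conductances $c_{xy}=\pi_xa_{x,y}$ of links, and the entries $a_{x,x}$ are bounded above and below by positive constants.

The spectrum therefore lies in $[-1+c,1]$. On the box, the Poincaré inequality for the grid gives a spectral gap of at least $c/L^2$. We also use the standard bounds

$$b_{x,y}(i)\le C\max(i^{-d/2},L^{-d}),\qquad b_{x,y}(i)\le Ce^{-c|x-y|^2/i}.\tag{14}$$

The second follows from the Carne–Varopoulos inequality for reversible chains [16]:

$$b_{x,y}(i)\le2\sqrt{\pi_y/\pi_x}\,e^{-\operatorname{dist}(x,y)^2/(2i)}.$$

The first follows from Nash's argument [17], which we recall. Let $\mathcal E$ be the Dirichlet form. Partitioning the grid into blocks with sides between $\varrho$ and $2\varrho$, where $\varrho\le L$, gives

$$\|g\|_2^2\le C\varrho^2\mathcal E(g)+\varrho^{-d}\|g\|_1^2.$$

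For $g=b_x(i)/\pi$ and $u_i=\sum_y\pi_yg_y^2$, the spectral bound gives $\mathcal E(g)\le C(u_i-u_{i+1})$. Optimizing $\varrho$ yields $u_i-u_{i+1}\ge cu_i^{1+2/d}$ while $u_i\ge CL^{-d}$. Iteration and the Cauchy–Schwarz inequality give the first bound in (14).

Below, $\|\cdot\|$ is the supremum of the absolute row sums, and $\lambda_i=\ln(i+3)$.

**Lemma 1 (Regularity in time).** *On the infinite graph:*

*i) $\|A^i(I-A)\|\le C\lambda_i/(i+1)$.*

*ii) $\|e^{t(A-I)}-A^i\|\le C\lambda_i^2/i$ for $i\ge1$ and $i-1\le t\le i$.*

*iii) If $A'$ uses factors $r'$ with $\sup_x|r'_x/r_x-1|\le\epsilon$, then $\|A'^i-A^i\|\le C\epsilon\lambda_i^2$.*

*Proof:* For i), we may assume $i\ge2$. Put $j=\lfloor i/2\rfloor$. By (14), $\|b_x(j)\|_2\le Ci^{-d/4}$. By the spectral theorem, $A^{i-j}(I-A)$ has $\ell^2$ operator norm at most $C/i$. Hence

$$\|b_x(i)-b_x(i+1)\|_2\le Ci^{-1-d/4}.$$

Apply the Cauchy–Schwarz inequality on the ball of radius $C_1\sqrt{i\lambda_i}$ around $x$. For large $C_1$, (14) bounds the mass outside this ball by $C/i$. This proves i).

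For ii), squaring the bound in i) gives $\|A^n(I-A)^2\|\le C\lambda_n^2/(n+1)^2$. Summing second differences yields, for $n\ge i/2$,

$$\|A^n-A^i-(n-i)A^i(A-I)\|\le C(n-i)^2\lambda_i^2/i^2.$$

The same bound holds for $n<i/2$, since the left side is then at most $2+C\lambda_i$. Average over a Poisson variable $n$ with mean $t$. Using $|t-i|\le1$ and $\mathbb E(n-i)^2\le i+1$ gives ii).

For iii), write $A'-A=D(A-I)$, where $D$ is diagonal and $\|D\|\le\epsilon$. Then apply i) to

$$A'^i-A^i=\sum_{j<i}A'^jD(A-I)A^{i-1-j}.\qquad∎$$

### B. Fluctuations of the Score

Fix a nonzero convex function $F:[0,\infty)\to[0,\infty)$ with $F(0)=0$, whose right derivative satisfies

$$F'(t)\le C\min(1,t^{3/d}).\tag{15}$$

For claim i) of the theorem, we use $F(t)=(t-1)^+$. For claim ii), we use $F(t)=\psi(t)-t\,\mathbb E\boldsymbol x$. This satisfies (15) when $d=3$, because a bounded statistic has bounded $\psi'$ and $\psi''$.

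For an integer $T\ge2$, define

$$\theta=T^{d/2},\qquad \Psi(b)=\frac1\theta\sum_yF(\theta b_y),\qquad K_x=\sum_{i\ge1}\Psi(b_x(i)).$$

If $b,b'$ are nonnegative with entries at most $Ci^{-d/2}$, then (15) gives

$$|\Psi(b)-\Psi(b')|\le C\min\{1,(T/i)^{3/2}\}\,\|b-b'\|_1.\tag{16}$$

Taking $b'=0$ shows that $K_x\le CT$.

For a lower bound, note that $F(t)\ge ct-C$. Thus $\Psi(b)\ge c\sum_{y\in B}b_y-C|B|/\theta$ for every finite set $B$. Let $B$ be the ball of radius $\sqrt{T/\ln T}$ around $x$. Then $|B|/\theta\to0$. By (14), $B$ carries mass $1-o(1)$ uniformly for $i\le T/\ln^3T$. For large $T$,

$$K_x\ge cT/\ln^3T.\tag{17}$$

**Lemma 2 (Anti-concentration).** *As $T\to\infty$,*

$$Q_T:=\sup_a\mathbb P[a\le K_0\le a+T^{0.05}]\longrightarrow0.$$

*Proof:* Condition on $\mathcal G$, and write $K(r)$ for $K_0$. Introduce the continuous-time score

$$\tilde K(r)=\int_0^\infty\Psi\big(e_0e^{t(A-I)}\big)\,dt.$$

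Poisson averaging of (14) bounds the entries of $e^{t(A-I)}$ by $Ci^{-d/2}$ for $i-1\le t\le i$. Hence (16) and Lemma 1 ii) give $|K-\tilde K|\le C\ln^3T$. Multiplying every $r_x$ by the same number rescales time, so

$$\tilde K((1-\epsilon)r)=\tilde K(r)/(1-\epsilon).$$

Let $B$ now be the ball of radius $T^{0.56}$ around $0$. For $0\le\epsilon\le1/2$, let $r^\epsilon$ equal $(1-\epsilon)r$ in $B$ and $r$ outside. We compare the scores for $r^\epsilon$ and $(1-\epsilon)r$.

The two walks can be coupled until they leave $B$. By (14), the probability of leaving by time $T^{1.1}$ is smaller than every power of $1/T$. For later times, (16) and Lemma 1 iii) bound the total difference by

$$C\epsilon\sum_{i>T^{1.1}}(T/i)^{3/2}\lambda_i^2\le C\epsilon T^{0.95}\ln^2T.$$

Consequently, uniformly in $r$,

$$K(r^\epsilon)=\frac{\tilde K(r)}{1-\epsilon}+O\big(\ln^3T+\epsilon T^{0.95}\ln^2T\big).\tag{18}$$

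Take $\epsilon_j=jT^{-0.9}$ for integers $0\le j\le T^{0.01}$. By (17), consecutive main terms in (18) differ by at least $cT^{0.1}/\ln^3T$. The errors are $O(T^{0.06}\ln^2T)$. For large $T$, an interval of length $T^{0.05}$ therefore contains at most one of the values $K(r^{\epsilon_j})$.

Since $\sqrt f$ is Lipschitz and compactly supported, the squared Hellinger distance between the laws of $r_x$ and $(1-\epsilon)r_x$ is $O(\epsilon^2)$. This quantity is subadditive over products. The total variation distance between the laws of $r$ and $r^{\epsilon_j}$ is thus at most

$$C\epsilon_j|B|^{1/2}\le CT^{-0.89+0.28d}\le CT^{-0.05},$$

where we used $d\le3$. Averaging over $j$ gives $Q_T\le T^{-0.01}+CT^{-0.05}$. ∎

### C. Asymptotic Independence of the Rank

Let $P_T$ be the cumulative distribution function of $K_0$, and put $U_x=P_T(K_x)$. By Lemma 2, $U_0$ converges in law to the uniform distribution on $[0,1]$. Also,

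$$|K-K'|\le T^{0.05}\quad\Longrightarrow\quad|P_T(K)-P_T(K')|\le Q_T.\tag{19}$$

**Lemma 3 (Mixing).** *For every bounded measurable function $Z$ of $(\mathcal G,r)$, and every Lipschitz function $g$,*

$$\lim_{T\to\infty}\mathbb E[Zg(U_0)]=\mathbb E[Z]\int_0^1g(u)\,du.$$

*Proof:* We have $b_x(i+1)=\sum_ya_{x,y}b_y(i)$. Since $\Psi$ is convex and $\Psi(b_x(1))\le C$,

$$K_x\le C+\sum_ya_{x,y}K_y,$$

with $C$ independent of $T$. Set $x=0$, multiply by $\pi_0U_0$, and take expectations. Stationarity and the symmetry of the conductances give

$$\frac12\,\mathbb E\sum_yc_{0y}(K_0-K_y)(U_0-U_y)=\mathbb E\Big[U_0\sum_yc_{0y}(K_0-K_y)\Big]\le C.$$

Every term on the left is nonnegative. For a grid neighbor $y$ of $0$, split according to whether $|K_0-K_y|\le T^{0.05}$. By (19),

$$\mathbb E|U_0-U_y|\le Q_T+CT^{-0.05}\longrightarrow0.$$

The triangle inequality extends this convergence to every fixed $y$.

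Let $Z_y$ be the translate of $Z$ by $y$. Then

$$\mathbb E[Zg(U_0)]=\mathbb E[Z_yg(U_y)]=\mathbb E[Z_yg(U_0)]+o(1).$$

We may therefore replace $Z$ by the average of its translates over any fixed cube. The pair $(\mathcal G,r)$ is ergodic, being the product of an ergodic field and an independent i.i.d. field. As the cube grows, these averages converge to $\mathbb EZ$ in $L^1$. This proves the lemma. ∎

Take $m$ independent copies of the infinite network, with scores $K^1,\dots,K^m$ and quantiles $U^1,\dots,U^m$ at their origins. Choose nonnegative Lipschitz functions $g_1,\dots,g_m$ of integral one, supported on disjoint closed subintervals of $[0,1]$ in increasing order. By Lemma 3,

$$\mathbb E\Big[Z\prod_{v=1}^mg_v(U^v)\Big]\longrightarrow\mathbb EZ\tag{20}$$

when $Z$ is a product of bounded functions of the separate copies. By linearity and $L^1$ approximation, (20) holds for every bounded $Z$.

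Let $Z$ be the indicator of the event that no $T$ satisfies

$$K^{v+1}-K^v>\ln M+4\qquad\text{for all }v<m.\tag{21}$$

For large $T$, (19) shows that $\prod_vg_v(U^v)>0$ implies (21). The left side of (20) is then zero, so $\mathbb EZ=0$.

By symmetry, almost surely every ordering of the $m$ copies satisfies (21) for some $T$.

### D. Return to the Finite Network

Fix $\delta>0$. Choose $T_0$ such that, with probability at least $1-\delta$, all orderings satisfy (21) at scales $T\le T_0$.

In the box, define

$$K_k^L=\sum_{i\ge1}\big[\Psi(b_k(i))-\Psi(p)\big].$$

Let $C_0$ denote constants depending on $T_0$. By (14) and (15), for $T\le T_0$,

$$|\Psi(b_k(i))-\Psi(p)|\le C_0(i^{-3/2}+L^{-3})\,\|b_k(i)-p\|_1.$$

The spectral bounds give $\sum_i\|b_k(i)-p\|_1\le CL^2\ln L$. The terms with $i>i_0$ therefore contribute at most $C_0(i_0^{-1/2}+L^{-1}\ln L)$ to $K_k^L$ in absolute value. By (16), they contribute at most $C_0i_0^{-1/2}$ to $K_k$. Fix $i_0$ so that both bounds are below one for all large $L$.

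Outside a boundary layer of fixed width, the truncated scores $\sum_{i\le i_0}\Psi(b_k(i))$ agree in the box and in the infinite graph. The remaining term $-i_0\Psi(p)$ is common to all agents.

Consider the vector of truncated scores indexed by $T\le T_0$. At $m$ independent uniform locations, these vectors converge jointly in law to independent copies. Indeed, for product test functions, averaging over the locations gives a product of spatial averages, and the ergodic theorem applies to each factor.

Truncation loses at most $2$ in each gap of (21), and strict inequalities define an open event. Passing from the truncated scores to $K^L$ loses at most another $2$. Thus, with probability at least $1-\delta-o(1)$, every order $k_1,\dots,k_m$ of the chosen agents satisfies

$$K^L_{k_{v+1}}-K^L_{k_v}>\ln M\qquad\text{for all }v<m\tag{22}$$

at some $T\le T_0$.

For $F(t)=(t-1)^+$, we have $K_k^L=W_k(1/\theta)$. Theorem 2 converts (22) into a problem realizing the order with margin $M$.

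For $d=3$ and $F(t)=\psi(t)-t\,\mathbb E\boldsymbol x$, choose $\gamma=\phi'(\theta)$. By (5),

$$\ln R_{k,j}=\theta\,(K_k^L-K_j^L).$$

Since $\theta\ge1$, (22) gives margin $M$. Moreover, (2) and $F(t)\le Ct^2$ give

$$0<\gamma-\mathbb E\boldsymbol x=\Psi(p)\le C_0L^{-3},$$

so $\gamma<\bar\gamma$ for large $L$. Letting $\delta\to0$ proves both claims. ∎
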